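# Maximizing the smallest nonzero component over a polytope: the factor $O(n/\log n)$ is achievable and the factor $n^{1-\varepsilon}$ is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far from zero the nonzero components of a computed solution of a linear program can be kept. For rational polytopes in $\mathbb{R}^n_+\setminus\{\mathbf 0\}$, we give a deterministic polynomial algorithm which maximizes the smallest nonzero component within a factor of $O(n/\log n)$. Unless P = NP, no polynomial algorithm achieves the factor $n^{1-\varepsilon}$, even for systems $Ax=b,\ x\ge\mathbf 0$, with coefficients $0,\pm1$ which have a 0-1 solution. The Exponential Time Hypothesis excludes the factor $n/(\log n)^{C\log\log n}$ for some constant $C$. It also excludes $n/(\log n)^C$ if the description may use auxiliary variables which are not counted in $n$. The first two lower bounds also hold for the patience of matrix games and for the sparsest nonnegative solution of a linear system. The proofs do not use the PCP theorem.

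**Keywords:** Linear programming, semicontinuous variables, approximation algorithm, hardness of approximation, patience.

## 1 Introduction

In this paper we determine, up to a factor of $n^{o(1)}$ and assuming P ≠ NP, how well the smallest nonzero component of a point of a polytope can be maximized in polynomial time.

The question comes from an algorithm of Chubanov [8]. It solves a linear program in $n$ variables under the promise that some optimal solution satisfies $x_j\in\{0\}\cup[\beta_j,1]$ for all $j$. The solution it returns need not have this property. It is a rescaled average of up to $n$ points, and the stopping rule shows that its nonzero components exceed $\beta_j/(4n)$. Thus the promise is reproduced with a loss of order $n$. We ask whether this loss is caused by the averaging or by the problem itself.

We show that a factor of $\log n$ can be saved, and little more. Suppose that a system $Ax=b,\ x\ge\mathbf 0$, has a 0-1 solution. Then a solution whose nonzero components are $\Omega(\log n/n)$ can be found in polynomial time. Finding one whose nonzero components are at least $n^{\varepsilon}/n$ is NP-hard for every fixed $\varepsilon\in(0,1)$. Under the Exponential Time Hypothesis (ETH), $n^\varepsilon$ can be replaced by $(\log n)^{C\log\log n}$. These limits do not depend on how fast linear programs can be solved, so they are unaffected by the recently announced strongly polynomial algorithm for linear programming [17].

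In game theory, the reciprocal of the smallest nonzero probability of a mixed strategy is called its patience. Hansen, Ibsen-Jensen, Podolskii, and Tsigaridas [10] estimated how much patience optimal strategies can require in games with payoffs $0,\pm1$. We are not aware of earlier work on approximating the least patience of a given game.

The closest problem with known lower bounds is that of finding a solution with the fewest nonzero components. Building on Arora, Babai, Stern, and Sweedyk [3], Amaldi and Kann [2] excluded the factor $2^{\log^{1-\varepsilon}n}$ unless NP has quasipolynomial algorithms. Bhattiprolu, Guruswami, Lee, and Ren [5] gave reductions without the PCP theorem for sparse vectors in subspaces, also with factors $n^{o(1)}$. For nonnegative solutions, our construction raises the factor to $n^{1-\varepsilon}$ and needs only P ≠ NP. It does not apply to variables of arbitrary sign.

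Barto and Kozik [4] proved combinatorially that constraint satisfaction remains hard when each variable may receive a list of constantly many values. Marx [13] used hashing to prove parameterized inapproximability for monotone circuits. Our reduction is in a similar spirit, but it must handle lists which are almost as long as the whole instance. It combines the local distributions of Sherali and Adams [15] with a tree of hash values, as in Merkle [14]. The error estimate along the tree is of the kind used by Kalai, Raz, and Rothblum [12] for no-signaling provers. The use of dispersers to obtain very large gaps follows Umans [19].

Section 2 states the problem, gives the approximation algorithm, and collects the facts on hashing which we need. Section 3 proves the lower bounds and derives the consequences for games and sparse solutions.

## 2 Formulation of the problem and preliminaries

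We write $[n]=\{1,\dots,n\}$ and denote the unit vectors by $\mathbf e_i$. The symbol $\log$ stands for the binary logarithm. For a vector $\mu$ and an index set $S$, let $\mu(S)=\sum_{j\in S}\mu_j$.

We use the following consequence of summation by parts twice. If $p_1\ge\dots\ge p_s\ge0$ and $a_1+\dots+a_i\ge0$ for all $i\le s$, then

$$\sum_{i=1}^s a_ip_i\ge0. \tag{2.1}$$

From ETH [11] we need only that 3-SAT with $\nu$ variables cannot be decided in deterministic time $2^{o(\nu)}$.

### 2.1 Formulation of the problem

Let $P\subseteq\mathbb R^n_+\setminus\{\mathbf 0\}$ be a nonempty rational polytope. Define

$$\beta(x)=\min\{x_j: x_j>0\},\qquad \beta(P)=\max_{x\in P}\beta(x).$$

An algorithm *achieves the factor* $\gamma$ if it returns $x\in P$ with $\beta(x)\ge\beta(P)/\gamma$.

The polytope is given either in the *standard form*

$$P=\{x\in\mathbb R^n: Ax=b,\ x\ge\mathbf 0\}$$

or in the more general *extended form*

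$$P=\{x\in\mathbb R^n:\ x\ge\mathbf 0,\ Ax+A'z=b\text{ for some }z\ge\mathbf 0\}.$$

In both cases $n$ is the dimension of $x$, while running times refer to the size of the entire system.

We have two special cases in mind.

(i) A linear program in the standard form has property (I) of [8] if some optimal solution satisfies $x_j\in\{0\}\cup[\alpha_j,\alpha_j2^{p(n)}]$ for all $j$, where the values $\alpha_j>0$ and the polynomial $p$ are known. Take the optimal solutions which satisfy these upper bounds, and divide each $x_j$ by $\alpha_j$. If the data are rational and $\mathbf 0$ is not optimal, we obtain a polytope in the extended form with $\beta(P)\ge1$.

(ii) If $P$ is the set of optimal strategies of the row player in a matrix game with $n$ rows, then $1/\beta(P)$ is the least patience of such a strategy.

### 2.2 Averaging

For $J\subseteq[n]$, let

$$P_J=\{x\in P: x_j=0\text{ for all }j\notin J\}.$$

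With a linear programming solver at hand, the way in which the factor $n$ arises in [8] is easy to describe. Suppose that we know a positive $\beta_0\le\beta(P)$. Start with $J=[n]$. As long as some $j\in J$ satisfies $x_j<\beta_0$ on all of $P_J$, remove it from $J$. No index in the support of a maximizer of $\beta$ is ever removed. At the end, each $j\in J$ has a point of $P_J$ with $x_j\ge\beta_0$. The average of these points has support $J$, and its nonzero components are at least $\beta_0/n$.

To do better, we look at all components at once. For $P_J\neq\emptyset$, let

$$\tau(J)=\max_{x\in P_J}\ \min_{j\in J}x_j .$$

By solving this linear program and its dual, we obtain a maximizer $x^J$ and a probability vector $\mu$ on $J$ such that

$$\mu^Tx\le\tau(J)\le\beta(x^J),\qquad\forall x\in P_J. \tag{2.2}$$

If $\tau(J)$ is much smaller than $\beta(P)$, then $\mu$ gives little weight to the support of any maximizer of $\beta$ in $P_J$. This allows us to guess many zero components at a small cost.

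### 2.3 Algorithm for the factor $O(n/\log n)$

Let $g$ be a positive integer.

**Algorithm 2.1**

Call Search$([n])$ and return a stored point with the largest value of $\beta$. The procedure Search$(J)$ is as follows.

1. If $P_J=\emptyset$, then end the call.
2. Compute $x^J$ and $\mu$ satisfying (2.2). Store $x^J$.
3. If $\mu_j\ge\frac1{3g}$ for some $j\in J$, then call Search$(J\setminus\{j\})$ for one such $j$ and end the call.
4. Sort $J$ by nonincreasing $\mu_j$. Cut it into consecutive blocks $B_1,\dots,B_s$ of size $g$ and a remainder $B_{s+1}$, where $s=\lfloor |J|/g\rfloor$.
5. For each nonempty $R\subseteq[s]$ with $\max R<2|R|$, call Search$\left(J\setminus\bigcup_{i\in R}B_i\right)$.

The next proof compares each sorted block with the following one, a device familiar from compressed sensing [6].

**Lemma 2.1** *Let $P_J\ne\emptyset$, $S\subseteq J$, and $\mu(S)<\frac1{3g}$. Then Search$(J)$ makes a recursive call whose argument contains $S$.*

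**Proof.** An index removed at step 3 does not belong to $S$. So assume that step 4 is reached. Then $\mu(B_1)<1/3$. For $i\le s$, let $a_i=1$ if $B_i$ meets $S$, and $a_i=0$ otherwise.

If $a_1+\dots+a_i<i/2$ for some $i\le s$, then $R=\{l\le i:a_l=0\}$ satisfies $\max R\le i<2|R|$. The corresponding call has the required property.

Otherwise, all partial sums of the numbers $a_i-\frac12$ are nonnegative. The numbers $\mu(B_{i+1})$ are nonincreasing, and each element of $B_i$ has weight at least $\mu(B_{i+1})/g$. By (2.1),

$$\mu(S)\ge\frac1g\sum_{i=1}^sa_i\,\mu(B_{i+1})\ge\frac1{2g}\sum_{i=1}^s\mu(B_{i+1})=\frac{1-\mu(B_1)}{2g}>\frac1{3g}.$$

This contradicts the assumption. ∎

**Theorem 2.1** *For polytopes in the extended form, Algorithm 2.1 achieves the factor $3g$. It makes at most $(n+1)8^{n/g}$ calls to Search. For $n\ge2$ and $g=\lceil n/\log n\rceil$, it is a polynomial algorithm achieving the factor $O(n/\log n)$.*

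**Proof.** Let $x^*$ maximize $\beta$ over $P$, and let $S$ be its support. Among the calls with $J\supseteq S$, choose one with the smallest $|J|$. Then $x^*\in P_J$, and Lemma 2.1 implies $\mu(S)\ge\frac1{3g}$. By (2.2),

$$\beta(x^J)\ge\mu^Tx^*\ge\mu(S)\beta(P)\ge\frac{\beta(P)}{3g}.$$

We show by induction on $|J|$ that the recursion tree of Search$(J)$ has at most $8^s$ leaves, where $s=\lfloor|J|/g\rfloor$. Only step 5 needs attention. A set $R$ of size $r$ is contained in $[2r-1]$, so there are at most $4^r$ such sets. Each of them decreases $s$ by $r$. Hence the number of leaves is at most

$$\sum_{r\ge1}4^r8^{s-r}=8^s.$$

The depth of the tree is at most $n$, which gives the bound on the number of calls. Each call solves linear programs of polynomial size. Finally, $8^{n/g}\le n^3$ for $g=\lceil n/\log n\rceil$. ∎

A deterministic algorithm with the same saving of $\log n$ is known for the nearest codeword problem [1].

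### 2.4 Hashing

We use two published constructions. The first is the expander of Guruswami, Umans, and Vadhan [9, Theorem 3.3].

**Theorem 2.2 ([9])** *Let $E$ be an irreducible polynomial of degree $N$ over $\mathbb F_q$, and let $\theta\ge2$ and $m\ge1$ be integers. For a polynomial $f$ over $\mathbb F_q$ of degree less than $N$, let $f_i=f^{\theta^i}\bmod E$. If $G$ is a set of at most $\theta^m$ such polynomials, then*

$$\left|\{(a,f_0(a),\dots,f_{m-1}(a)) : a\in\mathbb F_q,\ f\in G\}\right|\ge\bigl(q-(N-1)(\theta-1)m\bigr)|G|.$$

Let $N\ge2$ be a power of two, and let $\ell$ be an integer with $1\le\ell\le N$. Put

$$L=N^\ell,\qquad q=2N^6,\qquad k=2\ell\log q,\qquad\delta=N^{-3}.$$

Note that $L\le2^k\le N^{14\ell}$.

Apply Theorem 2.2 with $\theta=N$ and $m=2\ell$. Identify $w\in\mathbb F_2^N$ with the polynomial $f$ whose coefficients are $w_1,\dots,w_N$, and define

$$h_a(w)=(f_0(a),\dots,f_{m-1}(a))\in\mathbb F_q^m\cong\mathbb F_2^k,\qquad a\in\mathbb F_q.$$

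Since $q$ and $\theta$ are powers of two, these maps are linear over $\mathbb F_2$, as observed by Cheraghchi [7]. The polynomial $E$ can be found deterministically in time $N^{O(1)}$; see [16]. Since $(N-1)(\theta-1)m\le2N^3=\delta q$, we have

$$\frac1q\sum_{a\in\mathbb F_q}|h_a(G)|\ge(1-\delta)|G|,\qquad\forall G\subseteq\mathbb F_2^N,\ |G|\le L^2. \tag{2.3}$$

What matters for us is that the number of maps does not depend on $L$.

**Lemma 2.2** *Let $w$ be a random vector whose support $G\subseteq\mathbb F_2^N$ has at most $L^2$ elements. Then there are $a\in\mathbb F_q$ and $\psi:\mathbb F_2^k\to G$ such that $\Pr[\psi(h_a(w))\ne w]\le\delta$.*

**Proof.** List $G$ as $w^1,w^2,\dots$ so that the probabilities $p_1,p_2,\dots$ are nonincreasing. Let $\psi_a$ send each element of $h_a(G)$ to its first preimage in this list, and every other element to $w^1$. Let $\eta_i$ be the fraction of those $a$ for which $\psi_a(h_a(w^i))\ne w^i$.

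The average size of $h_a(\{w^1,\dots,w^i\})$ equals $i-(\eta_1+\dots+\eta_i)$. By (2.3), all partial sums of the numbers $\delta-\eta_i$ are nonnegative. Then (2.1) gives $\sum_i\eta_ip_i\le\delta$. The left-hand side is the average over $a$ of the error probability of $\psi_a$. ∎

The second construction is the disperser of Ta-Shma, Umans, and Zuckerman [18], which has logarithmic seed length and logarithmic entropy loss. The following weak form is sufficient.

**Theorem 2.3 ([18])** *There is a constant $c_0$ with the following property. Given $k$ and a power of two $L\le2^k$, one can deterministically construct, in time $2^{O(k)}$, a set $U$ and maps $\phi_1,\dots,\phi_D:\mathbb F_2^k\to U$ such that*

$$D\le(2k)^{c_0},\qquad|U|\ge L/(2k)^{c_0},$$

*and $|\phi_1(V)\cup\dots\cup\phi_D(V)|\ge|U|/2$ for every $V\subseteq\mathbb F_2^k$ with $|V|\ge L$.*

Taking $|V|=L$, we also see that $|U|\le2DL$.

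## 3 Lower bounds

Let $F$ be a 3-CNF formula with variables $w_1,\dots,w_N$ and at most $N$ clauses, where $N\ge2$ is a power of two. Any formula can be brought to this form by adding unused variables. We keep the notation of Section 2.4.

### 3.1 Basic idea

We want a linear system which has a 0-1 solution if $F$ is satisfiable, and whose solutions otherwise spread a small total weight over very many components.

Arrange the variables of $F$ at the leaves of a binary tree. At each node, record the hash values of the part of the assignment below that node. The linear system describes consistent probability distributions on all sets of at most five recorded values.

Suppose that each recorded value has at most $L$ possibilities. Assume that, at both children of a node, a single hash value can be decoded into a partial assignment which explains the other hash values. Joining the two gives at most $L^2$ assignments at the parent. By Lemma 2.2, a single hash value at the parent almost determines which of them occurs. This value again has at most $L$ possibilities. So the lists do not grow as we move up the tree, and at the root we obtain a satisfying assignment.

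If $F$ is unsatisfiable, some recorded value therefore has more than $L$ possibilities. A disperser transfers this fact to about $L$ variables, which we call outputs. The whole system still has $L^{O(1)}$ variables, which is too many. We remove this overhead by attaching smaller and smaller copies of the system to the outputs.

### 3.2 Construction

Let $\mathcal H$ be the following family of linear maps from $\mathbb F_2^N$ to $\mathbb F_2^k$. It contains the maps $h_a$, $a\in\mathbb F_q$. For each clause $Q$, it also contains the map $h_Q$ which lists the values of the variables of $Q$, followed by zeros.

Consider the $2N-1$ intervals obtained from $[N]$ by repeated halving. For such an interval $I$, let $\mathbb F_2^I$ be the subspace of vectors which vanish outside $I$, and let $w_I$ be the projection of $w$ onto this subspace.

A *register* is a pair $(I,h)$, where $I$ is one of these intervals and $h\in\mathcal H$. It takes a value $v_{I,h}\in\mathbb F_2^k$. The intended value is $h(w_I)$. We impose three kinds of rules.

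(R1) If $I=\{i\}$ and $h,h'\in\mathcal H$, then $(v_{I,h},v_{I,h'})$ is either $(0,0)$ or $(h(\mathbf e_i),h'(\mathbf e_i))$.

(R2) If $I'$ and $I''$ are the halves of $I$, then $v_{I,h}=v_{I',h}+v_{I'',h}$ for every $h\in\mathcal H$.

(R3) For each clause $Q$, the value $v_{[N],h_Q}$ equals $h_Q(w)$ for some $w$ satisfying $Q$.

An assignment $\sigma$ of values to a set $W$ of registers is *admissible* if it obeys every rule whose registers all belong to $W$. Restrictions of admissible assignments are admissible.

Now we define a homogeneous system $\Sigma_\ell$ in nonnegative variables. It has a variable $z_{W,\sigma}$ for every set $W$ of at most five registers and every admissible $\sigma$ on $W$. The variable for $W=\emptyset$ is called the *root* and is denoted by $x_0$. For $|W|\le4$, an admissible $\sigma$ on $W$, and a register $\rho\notin W$, the system contains the equation

$$z_{W,\sigma}=\sum_{\sigma'}z_{W\cup\{\rho\},\sigma'}, \tag{3.1}$$

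where $\sigma'$ runs over the admissible extensions of $\sigma$.

Take $U$ and $\phi_1,\dots,\phi_D$ from Theorem 2.3. For each register $\rho$, each $j\in[D]$, and each $u\in U$, the system has an *output* variable defined by

$$y_{\rho,j,u}=\sum_{v:\ \phi_j(v)=u}z_{\{\rho\},v}, \tag{3.2}$$

where $v$ runs over admissible values.

Consider a solution with $x_0=1$. By (3.1), the numbers $z_{W,\sigma}$ form a probability distribution for each $W$, and these distributions have consistent marginals. Hence every event which depends on at most five registers has a well-defined probability. We apply the union bound only to events which together depend on at most five registers.

**Lemma 3.1** *Suppose that $\Sigma_\ell$ has a solution with $x_0=1$ in which each register takes at most $L$ values with positive probability. Then $F$ is satisfiable.*

**Proof.** Let $\varepsilon_s=(4^s-1)\delta/3$, so that $\varepsilon_0=0$ and $\varepsilon_{s+1}=4\varepsilon_s+\delta$. We prove by induction on $s$ that, for every interval $I$ of length $2^s$, there are $r\in\mathcal H$ and $\psi:\mathbb F_2^k\to\mathbb F_2^I$ such that

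$$\Pr\bigl[v_{I,h}\ne h(\psi(v_{I,r}))\bigr]\le\varepsilon_s,\qquad\forall h\in\mathcal H. \tag{3.3}$$

Let $I=\{i\}$. By (2.3) with $G=\{0,\mathbf e_i\}$, there is $r\in\mathcal H$ with $r(\mathbf e_i)\ne0$. Put $\psi(0)=0$ and $\psi(v)=\mathbf e_i$ for $v\ne0$. Then (3.3) follows from (R1).

Now let $I$ have length $2^{s+1}$. Let $(r',\psi')$ and $(r'',\psi'')$ satisfy (3.3) for its halves $I'$ and $I''$. Define

$$w=\psi'(v_{I',r'})+\psi''(v_{I'',r''}).$$

This random vector belongs to $\mathbb F_2^I$. It is a function of two registers, so its support has at most $L^2$ elements.

Fix $h\in\mathcal H$ and consider the distribution on the registers

$$(I',r'),\quad(I'',r''),\quad(I',h),\quad(I'',h),\quad(I,h).$$

With probability at least $1-2\varepsilon_s$, both

$$v_{I',h}=h(\psi'(v_{I',r'}))\quad\text{and}\quad v_{I'',h}=h(\psi''(v_{I'',r''})).$$

In this case, (R2) and the linearity of $h$ give $v_{I,h}=h(w)$. Therefore,

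$$\Pr[v_{I,h}\ne h(w)]\le2\varepsilon_s,\qquad\forall h\in\mathcal H. \tag{3.4}$$

The event in (3.4) depends only on $(I',r')$, $(I'',r'')$, and $(I,h)$.

By Lemma 2.2, there are $r\in\mathcal H$ and $\psi:\mathbb F_2^k\to\mathbb F_2^I$ with $\Pr[\psi(r(w))\ne w]\le\delta$. For an arbitrary $h\in\mathcal H$, consider the distribution on the registers

$$(I',r'),\quad(I'',r''),\quad(I,r),\quad(I,h).$$

Apply (3.4) to both $h$ and $r$. With probability at least $1-4\varepsilon_s-\delta$, we have

$$v_{I,h}=h(w),\qquad v_{I,r}=r(w),\qquad\psi(r(w))=w.$$

These equations imply $v_{I,h}=h(\psi(v_{I,r}))$. This completes the induction.

Finally, take $r$ and $\psi$ for $I=[N]$, and let $\hat w=\psi(v_{[N],r})$. By (R3) and (3.3) with $h=h_Q$, the probability that $\hat w$ violates a given clause $Q$ is at most

$$\varepsilon_{\log N}<\frac{N^2\delta}3=\frac1{3N}.$$

Whether $\hat w$ violates a clause depends only on the register $([N],r)$. So the union bound applies to all clauses together, and $\hat w$ satisfies $F$ with probability at least $2/3$. ∎

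**Lemma 3.2** *There is an absolute integer constant $c\ge2$ such that the following holds for $1\le\ell\le N$.*

*(a) The system $\Sigma_\ell$ has coefficients $0,\pm1$ and can be constructed in time $N^{O(\ell)}$. It has at most $N^{c\ell}$ variables. The number of outputs is between $N^{\ell-c}$ and $N^{\ell+c}$.*

*(b) In every solution, each variable is at most $x_0$, and the sum of all variables is at most $N^cx_0$.*

*(c) If $F$ is satisfiable, then there is a 0-1 solution with $x_0=1$.*

*(d) If $F$ is unsatisfiable, then every solution with $x_0>0$ has at least $N^{\ell-c}$ positive outputs.*

**Proof.** There are at most $2N(q+N)=N^{O(1)}$ registers, and hence $N^{O(1)}$ sets $W$. Each of them has at most $2^{5k}\le N^{70\ell}$ assignments. Since $k\le14N\log N$, Theorem 2.3 gives $D=N^{O(1)}$ and

$$LN^{-O(1)}\le|U|\le LN^{O(1)}.$$

This proves (a).

For fixed $W$, the variables $z_{W,\sigma}$ sum to $x_0$. For fixed $\rho$ and $j$, so do the variables $y_{\rho,j,u}$. There are $N^{O(1)}$ such groups, which proves (b).

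If $w$ satisfies $F$, then the values $v_{I,h}=h(w_I)$ obey all the rules. Set $z_{W,\sigma}=1$ if $\sigma$ agrees with these values, and $z_{W,\sigma}=0$ otherwise. Together with (3.2), this gives (c).

For (d), scale the solution so that $x_0=1$. By Lemma 3.1, some register $\rho$ takes more than $L$ values with positive probability. By Theorem 2.3 and (3.2), for at least half of the elements $u\in U$ there is $j$ with $y_{\rho,j,u}>0$. Thus at least $|U|/2\ge LN^{-O(1)}$ outputs are positive. ∎

Next we substitute copies of these systems into one another. Substitution is a standard way to amplify a gap; see [3]. Here the exponents $\ell$ decrease geometrically. As a result, all levels have nearly the same size and only a few levels are needed.

**Theorem 3.1** *Given $F$ and an integer $t$ with $2\le t\le N$, one can construct in time $N^{O(t)}$ a number $K=N^{O(\log t)}$ and a possibly empty polytope*

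$$P=\{x\in\mathbb R^n: Ax=\mathbf 0,\ x_0=1,\ x\ge\mathbf 0\},$$

*where $x_0$ is one of the $n$ variables and $A$ has entries $0,\pm1$, with the following properties.*

*(a) $N^t/K\le n\le KN^t$.*

*(b) If $Ax=\mathbf 0$ and $x\ge\mathbf 0$, then each component of $x$ is at most $x_0$, and their sum is at most $Kx_0$.*

*(c) If $F$ is satisfiable, then $P$ contains a 0-1 point with at most $K$ ones.*

*(d) If $F$ is unsatisfiable, then every $x\in P$ has at least $n/K$ nonzero components and satisfies $\beta(x)\le K^2/n$.*

*The constants in the $O$-notation are absolute.*

**Proof.** Let $t_1=t$. As long as $t_i>0$, put

$$\ell_i=\lceil t_i/c\rceil,\qquad t_{i+1}=t_i-\ell_i.$$

Since $0\le t_{i+1}\le(1-1/c)t_i$, we reach $t_{d+1}=0$ for some $d\le1+c\ln t$. Then $\ell_1+\dots+\ell_d=t$.

Level 1 consists of one copy of $\Sigma_{\ell_1}$, with root $x_0$. For $i<d$ and for every output $y$ of every copy at level $i$, level $i+1$ contains a copy of $\Sigma_{\ell_{i+1}}$. The root of this copy is $y$, and its other variables are new. Let $Ax=\mathbf 0$ consist of the equations of all copies. Put

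$$K_0=N^{cd},\qquad K=2K_0^2.$$

By Lemma 3.2(a), level $i$ has at most $N^{t-t_i+c(i-1)}$ copies. Each of them has at most $N^{c\ell_i}\le N^{t_i+c}$ variables. Hence

$$n\le\sum_{i=1}^dN^{t+ci}\le2K_0N^t. \tag{3.5}$$

Level $d$ has at least $\prod_iN^{\ell_i-c}=N^t/K_0$ outputs. This proves (a).

By Lemma 3.2(b) and induction on $i$, each variable at level $i$ is at most $x_0$, and the sum of these variables is at most $N^{ci}x_0$. The total is at most $2K_0x_0$, which proves (b).

Let $F$ be satisfiable. Going through the levels in order, use the solution of Lemma 3.2(c) in every copy whose root is 1, and the zero solution in every copy whose root is 0. We obtain a 0-1 point of $P$. By (b), it has at most $K$ ones.

Let $F$ be unsatisfiable and $x\in P$. By Lemma 3.2(d), a copy at level $i$ with a positive root has at least $N^{\ell_i-c}$ positive outputs. So level $d$ has at least $N^t/K_0$ positive outputs. By (3.5), this is at least $n/K$. Since the components of $x$ sum to at most $K$, some nonzero component is at most $K^2/n$. ∎

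We can now show that Theorem 2.1 is close to the best possible.

**Theorem 3.2** *Consider polytopes $P\subseteq[0,1]^n\setminus\{\mathbf 0\}$ which contain a 0-1 point and are given by systems with coefficients and right-hand sides $0,\pm1$. There is an absolute constant $C$ such that, in each of the following cases, no polynomial algorithm always finds $x\in P$ with $\beta(x)\ge\lambda(n)/n$.*

*(a) $P$ is in the standard form, $\lambda(n)=n^\varepsilon$ for a fixed $\varepsilon\in(0,1)$, and P ≠ NP.*

*(b) $P$ is in the standard form, $\lambda(n)=(\log n)^{C\log\log n}$, and ETH holds.*

*(c) $P$ is in the extended form, $\lambda(n)=(\log n)^C$, and ETH holds.*

*In particular, no polynomial algorithm achieves the factor $n/\lambda(n)$ in these cases. This remains true if the algorithm has to succeed only for sufficiently large $n$.*

**Proof.** In each case we construct from $F$ a polytope which contains a 0-1 point if $F$ is satisfiable, and in which every point has $\beta(x)<\lambda(n)/n$ otherwise. Given the supposed algorithm, we run it up to its time bound and check whether it has returned $x\in P$ with $\beta(x)\ge\lambda(n)/n$. This decides whether $F$ is satisfiable. By adding unused variables, we may assume that $N$, and hence $n$, is sufficiently large.

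(a) Let $c_1$ be a constant such that $K\le N^{c_1\log t}$ in Theorem 3.1. Choose a constant $t\ge2$ with

$$2c_1\log t<\varepsilon\,(t-c_1\log t).$$

Since $n\ge N^t/K$, we have $K^2<n^\varepsilon$. The construction takes polynomial time, so 3-SAT would be in P.

(b) A 3-CNF formula with $\nu$ variables has $O(\nu^3)$ distinct clauses. So we can take $N=O(\nu^3)$. Apply Theorem 3.1 with $t=\lceil N^{1/4}\rceil$. Then $\log n=\Theta(t\log N)$ and $\log\log n=\Theta(\log N)$. Hence

$$\log K^2=O(\log^2N)=O\bigl((\log\log n)^2\bigr),$$

and $K^2<\lambda(n)$ for a sufficiently large $C$. The formula would be decided in time

$$N^{O(t)}=2^{O(\nu^{3/4}\log\nu)},$$

contrary to ETH.

(c) Take $N$ as in (b) and $\ell=\lceil N^{1/4}\rceil$. Use the single system $\Sigma_\ell$ with $x_0=1$, and let $P$ be the projection of its solution set onto the outputs. Each group of outputs sums to 1, so $P\subseteq[0,1]^n\setminus\{\mathbf 0\}$.

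By Lemma 3.2, we have $N^{\ell-c}\le n\le N^{\ell+c}$, and $P$ contains a 0-1 point if $F$ is satisfiable. Otherwise, every $x\in P$ satisfies

$$\beta(x)\le\frac{N^c}{N^{\ell-c}}\le\frac{N^{3c}}n.$$

For large $N$, we have $\log n\ge(\ell-c)\log N\ge N^{1/4}$. Thus $N^{3c}\le(\log n)^{12c}$, and any $C>12c$ suffices. The running time is as in (b). ∎

For the linear programs from which we started, Theorems 2.1 and 3.2 give the following answer.

**Corollary 3.1** *Given a rational linear program with property (I), together with rational endpoints of the intervals, one can find in polynomial time an optimal solution with*

$$x_j\in\{0\}\cup[\alpha_j/\gamma,\ \alpha_j2^{p(n)}]\qquad\text{for all }j,$$

*where $\gamma=O(n/\log n)$. Unless P = NP, this is impossible for $\gamma=n^{1-\varepsilon}$ with any fixed $\varepsilon\in(0,1)$, even if all $\alpha_j$ are 1 and there is a 0-1 optimal solution.*

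**Proof.** If $\mathbf 0$ is optimal, return it. Otherwise, apply Theorem 2.1 to the polytope in case (i) of Section 2.1. The lower bound is Theorem 3.2(a) with the zero objective function. ∎

The same construction applies to matrix games.

**Corollary 3.2** *For a rational matrix game with $n$ rows, one can find in polynomial time an optimal row strategy whose patience is within a factor of $O(n/\log n)$ of the least possible.*

*Unless P = NP, the least patience cannot be approximated in polynomial time within $n^{1-\varepsilon}$ for any fixed $\varepsilon\in(0,1)$. Under ETH, it cannot be approximated in polynomial time within $n/(\log n)^{C\log\log n}$. Both lower bounds hold for games with payoffs $0,\pm1$ and at most $2n$ columns.*

**Proof.** The first statement is Theorem 2.1 in case (ii) of Section 2.1.

For the lower bounds, take $P$ from Theorem 3.1, with $t$ as in the proof of Theorem 3.2(a) or (b). We can test in polynomial time whether $P$ is empty, in which case $F$ is unsatisfiable. So let $P\ne\emptyset$. Delete dependent rows of $A$, which leaves at most $n$ rows.

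Consider the game with payoff matrix $(A^T\mid-A^T)$, in which the row player maximizes. A mixed strategy $\pi$ guarantees exactly $-\|A\pi\|_\infty$. Hence the value is 0, and $\pi$ is optimal if and only if $A\pi=\mathbf 0$. By Theorem 3.1(b), the optimal strategies are exactly the points of $P$ scaled to have sum 1.

If $F$ is satisfiable, some optimal strategy is uniform on at most $K$ rows, so its patience is at most $K$. Otherwise, every optimal strategy uses at least $n/K$ rows, so its patience is at least $n/K$. The ratio of these bounds is $n/K^2>n/\lambda(n)$. ∎

**Corollary 3.3** *The two lower bounds of Corollary 3.2 hold, under the same respective assumptions, for each of the following quantities:*

*(a) the least number of nonzero components in a solution of a feasible system $Ax=b,\ x\ge\mathbf 0$, with $n$ variables;*

*(b) the least number of inequalities violated by a point of $\mathbb R^n$ in a given list of linear inequalities, where repetitions are allowed and counted.*

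**Proof.** Take $P$ as in the previous proof. By Theorem 3.1, the quantity in (a) is at most $K$ if $F$ is satisfiable, and at least $n/K$ otherwise.

For (b), write each equation of $P$ as two inequalities. List each inequality of $P$ exactly $n$ times, and add each inequality $x_j\le0$ once. A point outside $P$ violates at least $n$ members of the list. A point of $P$ violates one member for each nonzero component. So the optimum is again at most $K$ in one case and at least $n/K$ in the other. ∎

## 4 Conclusions

We have shown that the loss of order $n$ in the output of Chubanov's algorithm is almost unavoidable. A polynomial algorithm can reduce it to $O(n/\log n)$, but not to $n^{1-\varepsilon}$ unless P = NP.

Under ETH, the largest possible saving over $n$ lies between $\log n$ and a fixed power of $\log n$ for polytopes in the extended form. For the standard form, our upper bound on the saving is $(\log n)^{O(\log\log n)}$. The extra $\log\log n$ in the exponent comes from the number of levels in Theorem 3.1, and we do not know whether it can be removed.
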